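# Relational Reasoning without Spurious Inferences: A Classification for Convex Coordinate-wise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based embeddings simulate rule-based reasoning through the geometry of their regions. Even when such an embedding captures precisely the right closed path rules, its geometry may force facts that do not follow from them. For convex coordinate-wise models, one rule base is known where this cannot be avoided. We ask for which rule bases it *can* be avoided. For closed regions, we give a complete and decidable answer covering all sets of closed path rules. For acyclic knowledge graphs, we give a complete answer covering all non-recursive rule bases that mix composition and intersection. In both cases, whenever spurious inferences can be avoided at all, it suffices to use polygons shared by the encoder and the decoder. Finally, we bound how many coordinates must be coupled in the remaining cases. For a single non-recursive closed path rule with $k\geq2$ body atoms, on acyclic knowledge graphs, this number is exactly $k-1$.

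## 1. Introduction

Knowledge graph (KG) embeddings represent entities as vectors. In region-based models, each relation is a region, and a fact is predicted when the vectors of its two entities jointly lie in that region (Gutiérrez-Basulto & Schockaert, 2018). The regions then play the role of a rule base: once the known facts have been placed in their regions, further facts may be forced. For efficiency, the regions are usually convex and *coordinate-wise*, i.e. products of planar regions (Pavlovic & Sallinger, 2023; Charpenay & Schockaert, 2024).

Charpenay & Schockaert (2026) showed that such models can faithfully capture large classes of rule bases, meaning that the captured closed path rules are precisely the entailed ones. This only tells us how the embedding behaves on a KG that consists of one path. Their Proposition 6.1 exhibits three rules and a KG with eight entities on which a fact that is not entailed is nonetheless forced. The example does not reveal whether such behaviour is exceptional, nor what causes it.

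We therefore ask: *which rule bases have a convex coordinate-wise embedding that forces precisely the entailed facts on every KG?* We call such an embedding *exact*. We obtain the following results.

- On acyclic KGs, we characterize the non-recursive rule bases with composition and intersection that have an exact embedding. For closed path rules, the criterion is an *exchange property* of the entailed rule bodies. It already fails for $r_1\circ r_2\circ r_3\subseteq t$.

- On arbitrary KGs, we characterize all sets of closed path rules that have an exact embedding with closed regions. The rule $r\circ r\subseteq t$ has one, but $r\circ s\subseteq t$ does not. Neither does any rule base that entails infinitely many closed path rules.

- In both settings, using different regions for encoding and decoding brings no benefit, although it does for faithfulness. For closed path rules, three coordinates per relation suffice whenever any number does.

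- For models that couple coordinates in blocks, we give lower and upper bounds on the block size. On acyclic KGs they match for every single non-recursive closed path rule, and for all seven rule bases of the FAIRE benchmark.

## 2. Background

**Preliminaries** Let $\mathcal R$ be a finite set of relations and $\mathcal R^+$ the set of non-empty words over $\mathcal R$. A KG $\mathcal G$ is a finite set of facts $r(e,f)$, with entities taken from an infinite supply. We view it as a labelled directed graph, and call it *acyclic* if it has no directed cycles or loops. We write $W_{\mathcal G}(e,f)\subseteq\mathcal R^+$ for the set of labels of non-empty walks from $e$ to $f$.

A *network* $B$ is a non-empty acyclic KG with a source and a sink, such that every fact lies on a path from the source to the sink. We write $\mathit{paths}(B)$ for the set of labels of these paths. The *network rule* $B\subseteq s$ treats the entities of $B$ as variables, and derives $s$ between the source and the sink. Every rule whose body is built using $\circ$ and $\cap$ has this form. If $B$ is one path with label $\alpha=r_1\dots r_k$, we obtain the *closed path rule* $r_1\circ\dots\circ r_k\subseteq s$, also written $\alpha\subseteq s$. A rule base $\mathcal P$ is a finite set of network rules, and $\mathcal P\cup\mathcal G\models t(a,c)$ denotes entailment.

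We call $\mathcal P$ *graded* if there is a mapping $\ell:\mathcal R\to\{1,2,\dots\}$, extended additively to words, such that $\ell(\alpha)\leq\ell(s)$ for every rule $B\subseteq s$ and every $\alpha\in\mathit{paths}(B)$. Every rule base without cyclic dependencies is graded, and so is every set of hierarchy and intersection rules.

For a set of closed path rules $\mathcal P$, let $L_t=\{\alpha\in\mathcal R^+\mid\mathcal P\models\alpha\subseteq t\}$. These are the words obtained from $t$ by repeatedly replacing the head of a rule by its body, including $t$ itself. As is standard,

$$\mathcal P\cup\mathcal G\models t(a,c)\quad\Leftrightarrow\quad W_{\mathcal G}(a,c)\cap L_t\neq\emptyset. \tag{1}$$

Such a rule base is graded iff every $L_t$ is finite (let $\ell(t)$ be the largest length of a word in $L_t$). In that case, the only word of $L_t$ in which $t$ occurs is $t$.

**Region-based Embeddings** An entity embedding $v$ maps entities to $\mathbb R^n$. A relation embedding $\eta$ maps relations to subsets of $\mathbb R^n\times\mathbb R^n$. The pair $(v,\eta)$ *captures* $r(e,f)$ if $(v(e),v(f))\in\eta(r)$, and it captures a KG if it captures all of its facts. For $\alpha=r_1\dots r_k$, we write $\eta(\alpha)$ for the relational composition of $\eta(r_1),\dots,\eta(r_k)$. Compositions of convex regions are convex.

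Following Charpenay & Schockaert (2026), we consider pairs $(\eta,\eta')$, where $\eta$ is used to encode a KG and $\eta'$ to answer queries. The pair is *accordant* if $\eta=\eta'$. It has *block size* at most $d$ if the coordinates can be partitioned into blocks of size at most $d$, such that each $\eta(r)$ and $\eta'(r)$ is a product of regions $\eta_i(r)$ and $\eta'_i(r)$, one for each block $i$. It is *convex* if all these regions are convex, and *coordinate-wise* if it has block size 1.

## 3. Exact Reasoning with Region-based Embeddings

We want to judge a relation embedding independently of how entity embeddings are learned. We thus look at the facts that are predicted for every entity embedding which fits the KG.

**Definition 3.1.** *The pair $(\eta,\eta')$* forces *$t(a,c)$ on $\mathcal G$ if $(v,\eta')$ captures $t(a,c)$ whenever $(v,\eta)$ captures $\mathcal G$. It is* exact *for $\mathcal P$ on $\mathcal G$ if, for all $t\in\mathcal R$ and all entities $a,c$ of $\mathcal G$ (possibly equal), it forces $t(a,c)$ iff $\mathcal P\cup\mathcal G\models t(a,c)$.*

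A fact that is forced but not entailed is a spurious inference that no encoder fitting the KG can avoid. Conversely, suppose the embedding is exact on $\mathcal G$. If we repeat it once for each fact that is not entailed, some entity embedding decodes to precisely the deductive closure of $\mathcal G$. Exactness is modelled on the KG-level guarantee that Pavlovic et al. (2025) prove for their cross-coordinate model.

An embedding *captures the rule* $B\subseteq s$ if it forces $s$ between the source and the sink of $B$. Hence an embedding that is exact on all acyclic KGs captures precisely the entailed network rules. In particular, it is faithful.

## 4. Exactness on Acyclic Knowledge Graphs

For $L\subseteq\mathcal R^+$ and $\alpha\in\mathcal R^+$, let $L[\alpha]=\{\beta\in\mathcal R^+\mid\alpha\beta\in L\}$. We call these sets the *residuals* of $L$.

**Definition 4.1.** *A set $L\subseteq\mathcal R^+$ has the* exchange property *if for all $\alpha,\beta,\alpha',\beta'\in\mathcal R^+$:*

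$$\alpha\beta\in L\ \text{ and }\ \alpha'\beta'\in L\quad\Rightarrow\quad\alpha\beta'\in L\ \text{ or }\ \alpha'\beta\in L.$$

*Equivalently, the residuals of $L$ form a chain under inclusion.*

This is a variant of the Ferrers languages of Kabil & Pouzet (2019), who also allow the four words to be empty.

**Proposition 4.2.** *Let $\mathcal P$ be a graded set of network rules. The following are equivalent.*

1. *Some convex coordinate-wise embedding $(\eta,\eta')$ is exact for $\mathcal P$ on all acyclic KGs.*
2. *For each $t\in\mathcal R$ there are finite sets $L_1,\dots,L_m\subseteq\mathcal R^+$ ($m\geq1$) with the exchange property such that, for all acyclic $\mathcal G$ and all $a,c$, we have $\mathcal P\cup\mathcal G\models t(a,c)$ iff $W_{\mathcal G}(a,c)$ meets every $L_j$.*
3. *Some accordant coordinate-wise embedding, whose planar regions are closed convex polygons, is exact for $\mathcal P$ on all acyclic KGs.*

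The necessity of the second condition has two sources. Convexity on the line allows us to merge the copies of an entity in an unfolded KG, so that only the labels of paths can matter. Moreover, four intervals cannot intersect in the pattern of a chordless cycle, which yields the exchange property.

For sufficiency, the coordinate of an entity records the largest residual with which it is reached from $a$. Following a relation changes this residual by a monotone map, which need not be convex. We obtain convex regions by placing the residuals at rapidly shrinking scales.

**Corollary 4.3.** *A graded set of closed path rules has a convex coordinate-wise embedding that is exact on all acyclic KGs iff every $L_t$ has the exchange property. The criterion remains the same if we only require that, among the rules built from $\circ$ and $\cap$, precisely the entailed ones are captured.*

**Example 4.4.** *The rule $r_1\circ r_2\circ r_3\subseteq t$ violates the exchange property: its body splits as $r_1\cdot r_2r_3$ and as $r_1r_2\cdot r_3$, while neither $r_1r_3$ nor $r_1r_2r_2r_3$ is in $L_t$. So does the rule base $\{r_1\circ s_1\subseteq t,\ r_2\circ s_2\subseteq t\}$. Two of the three rules in the example of Charpenay & Schockaert (2026) thus already cause spurious inferences.*

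**Example 4.5.** *The rule $(r_1\circ s_1)\cap(r_2\circ s_2)\subseteq t$ satisfies the conditions of Proposition 4.2, with $L_1=\{t,r_1s_1\}$ and $L_2=\{t,r_2s_2\}$. The rule $(r_1\cap r_2)\circ s\subseteq t$ does not, since its consequences are not determined by the labels of paths.*

## 5. Cycles Limit Exactness

When KGs may contain cycles, even the simplest composition rule causes a spurious inference.

**Example 5.1.** *Let $\mathcal P=\{r\circ s\subseteq t\}$ and let $\mathcal G$ consist of:*

$$r(a,b)\quad r(b,c)\quad r(c,c)\quad s(a,c)\quad s(c,c)\quad s(b,a)\quad s(b,b)$$

*Then $t(a,c)$ is not entailed. In each coordinate, however, one of the three entities lies between the other two. If this is $b$ or $c$, convexity yields $s(b,c)$ in that coordinate. If it is $a$, convexity yields $r(a,c)$. Either way, $a$ and $c$ are related by $r\circ s$. Every convex coordinate-wise embedding that captures the rule thus forces $t(a,c)$.*

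Let $\mathit{Pre}(L)$ and $\mathit{Suf}(L)$ be the sets of non-empty proper prefixes and suffixes of words in $L$.

**Definition 5.2.** *A set $L\subseteq\mathcal R^+$ has the* substitution property *if every $\gamma\in(\mathit{Pre}(L)\cup\mathit{Suf}(L))\setminus L$ can replace either part of any word in $L$. That is, whenever $\alpha\beta\in L$ with $\alpha,\beta\in\mathcal R^+$, we have $\alpha\gamma\in L$ and $\gamma\beta\in L$.*

Regions of the form $\{s_r\geq\theta_r\}$, for a continuous scoring function $s_r$, are closed. For closed regions we obtain a complete classification, with no restriction on recursion.

**Proposition 5.3.** *Let $\mathcal P$ be any finite set of closed path rules. The following are equivalent.*

1. *Some convex coordinate-wise embedding $(\eta,\eta')$, whose regions $\eta'_i(r)$ are closed, is exact for $\mathcal P$ on all KGs.*
2. *Every $L_t$ is finite and has the exchange and substitution properties.*
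3. *Some accordant coordinate-wise embedding with $3|\mathcal R|$ coordinates, whose planar regions are closed convex polygons, is exact for $\mathcal P$ on all KGs.*

*If $\mathcal P$ is graded, closedness can be omitted from the first condition.*

The second condition is decidable. Each $L_t$ is context-free, so we can test whether it is finite and, if so, list its words.

**Example 5.4.** *The conditions hold for $\{r\circ r\subseteq t\}$, where $\mathit{Pre}(L_t)=\mathit{Suf}(L_t)=\{r\}$. They also hold for $\{r\subseteq t,\ s\subseteq t,\ r\circ s\subseteq t\}$, and for bounded reachability $\{r^i\subseteq t\mid1\leq i\leq k\}$. They fail for transitivity, $r\circ r\subseteq r$, because $L_r$ is infinite.*

Closedness is needed for the last claim. For $\mathcal R=\{r\}$, consider the convex and transitive regions

$$\eta_1(r)=\{(x,y)\mid x\leq y\},\qquad\eta_2(r)=\{(x,y)\mid0<x<2,\ 0\leq y\leq2\}\cup\{(0,2),(2,2)\}.$$

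Each coordinate captures any KG by the constant value 1. Suppose $W_{\mathcal G}(a,c)=\emptyset$. If $a\neq c$, the first coordinate avoids $r(a,c)$ when we map $a$ and its descendants to 1, and all other entities to 0. If $a=c$, the second coordinate does so when we map $a$ to 0, its descendants to 2, and all other entities to 1. This embedding is thus exact on all KGs.

## 6. Beyond Coordinate-wise Models

Charpenay & Schockaert (2026) suggest limited cross-coordinate comparisons as a remedy for spurious inferences. We now bound how large the blocks have to be.

Let $\mathit{match}(L)$ be the supremum of all $k$ for which there are $\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k\in\mathcal R^+$ such that $\alpha_i\beta_j\in L$ iff $i=j$. For finite $L$, let $\mathit{width}(L)$ be the least number of chains that cover the non-empty residuals of $L$. Each of these numbers is at most 1 iff $L$ has the exchange property. We write $\mathit{match}(\mathcal P)$ and $\mathit{width}(\mathcal P)$ for their maxima over the sets $L_t$.

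**Proposition 6.1.** *Let $\mathcal P$ be a set of closed path rules, at least one of which has two or more body atoms.*

1. *Every convex embedding that is exact for $\mathcal P$ on all acyclic KGs has a block of size at least $\mathit{match}(\mathcal P)$.*
2. *If $\mathcal P$ is graded, some accordant embedding with convex polytopes and block size $\mathit{width}(\mathcal P)$ is exact on all acyclic KGs. With block size $\mathit{width}(\mathcal P)+1$, some such embedding is exact on all KGs.*

For a single rule $r_1\circ\dots\circ r_k\subseteq t$ with $k\geq2$ and $t\notin\{r_1,\dots,r_k\}$, the $k-1$ ways of splitting the body show that both parameters equal $k-1$. This is therefore the least block size on acyclic KGs. The parameters also coincide for each rule base of the FAIRE benchmark (Table 1).

*Table 1.* Least block size for exactness on acyclic KGs, for the rule bases of Charpenay & Schockaert (2026). These values concern all acyclic KGs, rather than the particular graphs in the benchmark.

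| PERM2 | PERM3 | MIX2 | MIX3 | REP12 | REP13 | COMB |
|---|---|---|---|---|---|---|
| 1 | 2 | 2 | 4 | 1 | 2 | 2 |

**Example 6.2.** *Let $\mathcal P=\{r_i\circ r_i\subseteq r_{i+1}\mid0\leq i<m\}$. The weights $2^i$ balance every relation, so $\mathcal P$ has a faithful convex coordinate-wise embedding (Charpenay & Schockaert, 2026, Proposition 5.4). However, $r_0^j\in L_{r_m}$ iff $j=2^m$. Exactness thus requires a block of size at least $2^m-1$.*

## 7. Related Work

Gutiérrez-Basulto & Schockaert (2018) showed that a finite model of quasi-chained rules can be represented by convex regions. There, and in work on faithful knowledge base embeddings (Bourgaux et al., 2024; Lourenço et al., 2026), the regions may depend on the facts. In our setting, one relation embedding has to serve every KG. Pavlovic et al. (2025) obtain such a guarantee for particular rule bases, using cross-coordinate ordering constraints derived from a *rule graph*. The automaton in Appendix B plays the role of their rule graph, and is a variant of the residual automata of Denis et al. (2002). The new step is to encode a whole chain of its states in one convex coordinate.

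The closest work is that of Charpenay & Schockaert (2026). From it we take the framework, the use of betweenness arguments on the line, and the idea of polygons with widely separated scales. Other obstructions to faithfulness have been derived from Helly's theorem (Charpenay & Schockaert, 2024; Leemhuis & Kutz, 2025). To our knowledge, necessary and sufficient conditions for avoiding spurious inferences have not been given for these models.

Several of our tools are classical. Lemma A.3 expresses that interval graphs have no chordless 4-cycle (Lekkerkerker & Boland, 1962). The folding argument in Lemma C.1 follows the ideas behind tree and caterpillar duality in constraint satisfaction (Feder & Vardi, 1998; Carvalho et al., 2008). The lower bound in Proposition 6.1 combines fooling sets (Birget, 1992) with the usual bound on sign patterns of affine functions.

## 8. Conclusions

We have determined when convex coordinate-wise embeddings can reason without spurious inferences. The criteria are elementary, they do not depend on whether the encoder and decoder share their regions, and they exclude most composition rules. Coupling coordinates removes the obstruction for all non-recursive closed path rules, but no fixed block size suffices.

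Some questions remain open. For closed path rule bases that are not graded, we only show that the exchange property is necessary on acyclic KGs, and we do not classify embeddings with non-closed regions. We also do not know the least block size when the bounds of Proposition 6.1 differ. Finally, our construction uses doubly exponentially small scales, so it does not show that exact embeddings can be learned.

# A. Basic Properties

When we describe a KG, $e\overset{\alpha}{\rightsquigarrow}f$ denotes a path from $e$ to $f$ with label $\alpha$, whose intermediate entities are fresh. For a finite $W\subseteq\mathcal R^+$, the *bundle* $\mathcal B_W$ consists of the paths $a\overset{\alpha}{\rightsquigarrow}c$ for $\alpha\in W$, where $a\neq c$.

**Lemma A.1.** *Suppose $\mathcal P\cup\mathcal G\models s(e,f)$. Then $W_{\mathcal G}(e,f)\neq\emptyset$. If $\mathcal P$ is graded, $s(e,f)$ already follows from the facts of $\mathcal G$ that lie on walks from $e$ to $f$ whose label $\alpha$ has weight $\ell(\alpha)\leq\ell(s)$.*

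*Proof.* We use induction on the derivation. The claim is clear if $s(e,f)\in\mathcal G$. Otherwise, let $B\subseteq s$ be the last rule used. Take a source–sink path of $B$, and replace each of its facts by a walk given by the induction hypothesis. This yields a walk from $e$ to $f$.

In the graded case, each body fact with relation $r$ follows from a non-empty set of walks of weight at most $\ell(r)$. Any one of these walks can be used in the replacement, since every fact of $B$ lies on a source–sink path. The resulting walk has weight at most $\ell(s)$. $\square$

A *refutation* of $t(a,c)$ on $\mathcal G$ in block $i$ is an embedding $v$ of the entities in that block, such that $(v,\eta_i)$ captures $\mathcal G$ and $(v(a),v(c))\notin\eta'_i(t)$. Every fact that is not forced has a refutation in some block.

**Lemma A.2.** *Let $(\eta,\eta')$ be exact on all acyclic KGs. If $\mathcal G$ is acyclic and $\mathcal P\cup\mathcal G\models t(a,c)$, then $t(a,c)$ has no refutation on $\mathcal G$. In particular, for closed path rules, $\eta_i(\alpha)\subseteq\eta_i'(t)$ for every block $i$ and every $\alpha\in L_t$.*

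*Proof.* By Lemma A.1, $t(a,a)$ is not entailed. It is therefore not forced, so some entity embedding captures $\mathcal G$. If we could replace one of its blocks by a refutation of $t(a,c)$, then $t(a,c)$ would not be forced, contradicting exactness. For the last claim, let $\mathcal G$ be a single path. $\square$

**Lemma A.3.** *Let $\eta_i$ be convex and one-dimensional, and suppose $(v,\eta_i)$ captures the KG $\mathcal H$ consisting of:*

$$a\overset{\alpha}{\rightsquigarrow}b_1,\quad a\overset{\alpha'}{\rightsquigarrow}b_1,\quad a\overset{\alpha}{\rightsquigarrow}b_2\overset{\beta'}{\rightsquigarrow}c,\quad a\overset{\alpha'}{\rightsquigarrow}b_3\overset{\beta}{\rightsquigarrow}c,\quad b_4\overset{\beta}{\rightsquigarrow}c,\quad b_4\overset{\beta'}{\rightsquigarrow}c.$$

*Then $(v(a),v(c))\in\eta_i(\alpha\beta)\cup\eta_i(\alpha'\beta')$.*

*Proof.* Let $C=\{y\mid(v(a),y)\in\eta_i(\alpha)\}$ and $D=\{y\mid(y,v(c))\in\eta_i(\beta)\}$, and define $C',D'$ similarly from $\alpha',\beta'$. These are intervals. If $C$ meets $D$ we are done, so assume w.l.o.g. that $C$ lies to the left of $D$.

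We have $v(b_1),v(b_2)\in C$ and $v(b_3),v(b_4)\in D$. The point $\max(v(b_1),v(b_2))$ therefore lies in both $[v(b_1),v(b_3)]\subseteq C'$ and $[v(b_2),v(b_4)]\subseteq D'$. $\square$

# B. Polytopes from Residuals

All our positive results rely on the following construction. Let $\mathcal P$ be graded by $\ell$, let $t\in\mathcal R$, and let $L\subseteq\mathcal R^+$ be finite with $t\in L$. We abbreviate $\mathit{Pre}(L)$ and $\mathit{Suf}(L)$ as $\mathit{Pre}$ and $\mathit{Suf}$. Let $\mathit{Mid}$ be the set of all $\mu\in\mathcal R^+$ such that $\alpha\mu\beta\in L$ for some $\alpha,\beta\in\mathcal R^+$.

### B.1. Definition

We first define an automaton. Its states are the non-empty residuals $q_1,\dots,q_n$ of $L$ (possibly $n=0$) and two further states $\mathsf{src}$ and $\mathsf{fin}$. Let $\mathit{lang}(q_j)=q_j$, let $\mathit{lang}(\mathsf{src})=L$, and let $\mathit{lang}(\mathsf{fin})$ contain only the empty word. For $p\neq\mathsf{fin}$ and $q\neq\mathsf{src}$, there is a transition $p\xrightarrow{r}q$ iff $r\cdot\mathit{lang}(q)\subseteq\mathit{lang}(p)$.

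We number the residuals by increasing length of their longest word, breaking ties by increasing cardinality. Then $i<j$ whenever $q_i\subsetneq q_j$ or $q_j\xrightarrow{r}q_i$.

Partition the residuals into $d\geq1$ chains, some of which may be empty, and let $\kappa(j)$ be the index of the chain containing $q_j$. Define:

$$M=2^{\ell(t)+1},\qquad T_0=1,\qquad T_j=T_{j-1}^2/M.$$

Fix $(\sigma,\tau)\in\{(2,0),(0,2),(2,2)\}$. On $X=[0,2]^d$, we assign a function to each state:

$$\varphi_{q_j}(x)=1+\frac{x_{\kappa(j)}}{T_j},\qquad\varphi_{\mathsf{src}}(x)=1+\frac{M|x_1-\sigma|}{T_n^2},\qquad\varphi_{\mathsf{fin}}(x)=M\Big(1-\frac{|x_1-\tau|}{T_n}\Big).$$

These functions are affine on $X$, since $\sigma,\tau\in\{0,2\}$. Moreover, $\varphi_p\geq1$ for $p\neq\mathsf{fin}$. We define an accordant block whose regions are convex polytopes:

$$\eta^{\sigma,\tau}(r)=\{(x,y)\in X\times X\mid\varphi_q(y)\leq2^{\ell(r)}\varphi_p(x)\text{ for every transition }p\xrightarrow{r}q\}. \tag{2}$$

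### B.2. Capturing the Rules

For $p\neq\mathsf{fin}$, we can write $\mathit{lang}(p)=L[\alpha]$, where we let $\alpha$ be empty if $p=\mathsf{src}$. Call $L$ *compatible* if, for every rule $B\subseteq s$ of $\mathcal P$ and every transition $p\xrightarrow{s}q$, there is some $\gamma\in\mathit{paths}(B)$ with $\gamma\cdot\mathit{lang}(q)\subseteq\mathit{lang}(p)$. For closed path rules, $L_t$ is compatible, since $\alpha s\beta\in L_t$ implies $\alpha\gamma\beta\in L_t$ for every rule $\gamma\subseteq s$.

**Lemma B.1.** *If $L$ is compatible, then $\eta^{\sigma,\tau}$ captures every rule of $\mathcal P$.*

*Proof.* Suppose the body of $B\subseteq s$ is captured, with its source at $x$ and its sink at $z$. Then $x,z\in X$. Given a transition $p\xrightarrow{s}q$, choose $\gamma=r_1\dots r_k$ by compatibility, and write $\mathit{lang}(p)=L[\alpha]$.

For $0<j<k$, the residual $L[\alpha r_1\dots r_j]$ contains $r_{j+1}\dots r_k\cdot\mathit{lang}(q)$, so it is a state. These states form a sequence of transitions from $p$ to $q$ with label $\gamma$. Applying (2) along a path of $B$ with label $\gamma$, we find $\varphi_q(z)\leq2^{\ell(\gamma)}\varphi_p(x)\leq2^{\ell(s)}\varphi_p(x)$. Hence $(x,z)\in\eta^{\sigma,\tau}(s)$. $\square$

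### B.3. Refuting Facts

Say that $q_j$ is *off* at $x\in X$ if $x_{\kappa(j)}\geq T_{j-1}$, and that $\mathsf{src}$ is off at $x$ if $|x_1-\sigma|\geq T_n$.

**Lemma B.2.** *If $p$ is off at $x$ and $p\xrightarrow{r}q$, then $\varphi_q(y)\leq\varphi_p(x)$ for all $y\in X$.*

*Proof.* On $X$ we have $\varphi_{\mathsf{fin}}\leq M$ and $\varphi_{q_i}\leq3/T_i\leq M/T_i$. If $p=q_j$, then $\varphi_p(x)\geq T_{j-1}/T_j=M/T_{j-1}$, while $q$ is $\mathsf{fin}$ or some $q_i$ with $i\leq j-1$. If $p=\mathsf{src}$, then $\varphi_p(x)\geq M/T_n$. $\square$

In particular, $\eta^{\sigma,\tau}$ captures any KG when all entities are mapped to $(1,\dots,1)$, because every state other than $\mathsf{fin}$ is off at that point.

**Lemma B.3.** *Let $\mathcal G$ be any KG, write $W$ for $W_{\mathcal G}$, and suppose $W(a,c)\cap L=\emptyset$. Then $t(a,c)$ has a refutation on $\mathcal G$:*

- *in $\eta^{2,0}$, if $a\neq c$ and the sets $W(a,a)\cap\mathit{Pre}$, $W(c,a)\cap\mathit{Mid}$ and $W(c,c)\cap\mathit{Suf}$ are empty;*
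- *in $\eta^{0,2}$, if $a\neq c$ and $W(a,c)\cap(\mathit{Pre}\cup\mathit{Mid}\cup\mathit{Suf})$ is empty;*
- *in $\eta^{2,2}$, if $a=c$ and $W(a,a)\cap\mathit{Pre}$ is empty.*

*If the first chain is empty, the conditions involving $\mathit{Pre}$, $\mathit{Mid}$ and $\mathit{Suf}$ can be dropped.*

*Proof.* The first coordinates of $a$ and $c$ will be $\sigma$ and $\tau$. If one of these values is 0 and the first chain is non-empty, let $o$ be the corresponding entity and define

$$U(e)=W(a,e)\cup\{\alpha\mu\mid\alpha\in\mathcal R^+,\ \mu\text{ labels a possibly empty walk from }o\text{ to }e\}.$$

Otherwise, let $U(e)=W(a,e)$. We call $q_j$ *active* at $e$ if $q_j\subseteq L[\alpha]$ for some $\alpha\in U(e)$. The state $\mathsf{src}$ is active only at $a$, and $\mathsf{fin}$ is active everywhere except at $c$.

*Step 1: if $r(e,f)\in\mathcal G$, $p\xrightarrow{r}q$ and $p$ is active at $e$, then $q$ is active at $f$.* We have $\mathit{lang}(p)\subseteq L[\alpha]$, where either $\alpha\in U(e)$, or $e=a$ and $\alpha$ is empty. In both cases $\alpha r\in U(f)$. If $q$ is a residual, then $q\subseteq L[\alpha r]$, as required. If $q=\mathsf{fin}$, then $\alpha r\in L$. Then $f=c$ would give a word in $W(a,c)\cap L$ or in $W(o,c)\cap\mathit{Suf}$, and the assumptions exclude both.

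*Step 2: the entity embedding.* Let the $k^{\text{th}}$ coordinate of $v(e)$ be $T_j$, where $j$ is the largest index of a residual in chain $k$ that is active at $e$, or $j=0$ if there is none. Then reset the first coordinates of $v(a)$ and $v(c)$ to $\sigma$ and $\tau$. We claim:

$$p\text{ active at }e\ \Rightarrow\ \varphi_p(v(e))\leq2,\qquad p\neq\mathsf{fin}\text{ inactive at }e\ \Rightarrow\ p\text{ off at }v(e). \tag{3}$$

For residuals, (3) holds before the reset, since the active residuals form an initial segment of each chain. The reset does not affect residuals if the first chain is empty. Otherwise, every residual is active at $o$ (when $o$ is defined), so the value 0 respects (3). For the entity $b$ that receives the value 2, the assumptions give $W(a,b)\cap\mathit{Pre}=\emptyset$ and, when $o$ is defined, $W(o,b)\cap\mathit{Mid}=\emptyset$. Hence no residual is active at $b$, and the value 2 respects (3) as well.

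For $\mathsf{src}$ and $\mathsf{fin}$, note that entities other than $a$ and $c$ have their first coordinate in $[T_n,1]$, and that $\sigma\neq\tau$ when $a\neq c$. The first coordinate of $v(e)$ is thus at distance at least $T_n$ from $\sigma$ if $e\neq a$, and from $\tau$ if $e\neq c$. Together with $\varphi_{\mathsf{src}}(v(a))=1$, this gives (3).

*Step 3: $v$ is a refutation.* Let $r(e,f)\in\mathcal G$ and $p\xrightarrow{r}q$. If $p$ is active at $e$, Step 1 and (3) give $\varphi_q(v(f))\leq2\leq2^{\ell(r)}\varphi_p(v(e))$. Otherwise, the inequality in (2) follows from Lemma B.2. Thus $\mathcal G$ is captured. Finally, $\mathsf{src}\xrightarrow{t}\mathsf{fin}$ is a transition, and $\varphi_{\mathsf{fin}}(v(c))=M>2^{\ell(t)}\varphi_{\mathsf{src}}(v(a))$. Thus $t(a,c)$ is not captured. $\square$

**Corollary B.4.** *If $\mathcal G$ is acyclic and $W_{\mathcal G}(a,c)\cap L=\emptyset$, then $t(a,c)$ has a refutation in one of the three blocks.*

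*Proof.* If $a=c$, use $\eta^{2,2}$. If $a\neq c$ and $W(a,c)=\emptyset$, use $\eta^{0,2}$. Otherwise, $W(a,a)$, $W(c,a)$ and $W(c,c)$ are empty, and we use $\eta^{2,0}$. $\square$

**Lemma B.5.** *Let $\eta$ be a product of blocks of the form (2), each built from a compatible set. If every non-entailed fact about entities of $\mathcal G$ has a refutation in some block, then $\eta$ is exact on $\mathcal G$.*

*Proof.* By Lemma B.1, $\eta$ captures every rule. Since it is accordant, it forces every entailed fact, by induction on derivations. A refutation in one block extends to an entity embedding that captures $\mathcal G$, by using the constant $(1,\dots,1)$ in the other blocks. No other fact is therefore forced. $\square$

# C. Proof of Proposition 4.2 and Corollary 4.3

The third condition of Proposition 4.2 trivially implies the first.

### C.1. The First Condition Implies the Second

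Let $(\eta,\eta')$ be convex, coordinate-wise and exact on all acyclic KGs, and fix $t$. We call a KG *entailing* if, together with $\mathcal P$, it entails $t(a,c)$.

**Lemma C.1.** *Let $B,B'$ be networks with source $a$ and sink $c$. Let $h$ map the entities of $B$ onto those of $B'$, with $h^{-1}(a)=\{a\}$ and $h^{-1}(c)=\{c\}$. Suppose one of the following holds:*

- *for all $r(e,f)\in B'$ and $e_0\in h^{-1}(e)$, there is some $f_0\in h^{-1}(f)$ with $r(e_0,f_0)\in B$;*
- *for all $r(e,f)\in B'$ and $f_0\in h^{-1}(f)$, there is some $e_0\in h^{-1}(e)$ with $r(e_0,f_0)\in B$.*

*If $B$ is not entailing, then neither is $B'$.*

*Proof.* We treat the first case; the second follows by reversing all directions. Add a fresh entity $b$ to $B$, with facts $r(e,b)$ for all $r\in\mathcal R$ and all entities $e$ of $B$. The result is acyclic and, by Lemma A.1, not entailing. Let $v$ be a refutation, in coordinate $i$.

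For each entity $e$ of $B'$, let $J_e$ be the convex hull of $v(h^{-1}(e))$, and let $v'(e)$ be the point of $J_e$ nearest to $v(b)$. Let $r(e,f)\in B'$. The set $\{x\mid(x,y)\in\eta_i(r)\text{ for some }y\in J_f\}$ is convex and contains $v(h^{-1}(e))$. Hence $(v'(e),y)\in\eta_i(r)$ for some $y\in J_f$. By convexity, we also have $(v'(e),v(b))\in\eta_i(r)$. Since $v'(f)$ lies between $y$ and $v(b)$, it follows that $(v'(e),v'(f))\in\eta_i(r)$.

As $v'$ agrees with $v$ on $a$ and $c$, it is a refutation on $B'$. By Lemma A.2, $B'$ is not entailing. $\square$

**Lemma C.2.** *An acyclic KG $\mathcal G$ is entailing iff the bundle $\mathcal B_W$ is entailing, where $W=W_{\mathcal G}(a,c)$.*

*Proof.* By Lemma A.1, we may assume that $W\neq\emptyset$ and that $\mathcal G$ is a network from $a$ to $c$. Homomorphisms that fix $a$ and $c$ preserve being entailing, and there is one from $\mathcal B_W$ to $\mathcal G$. This gives one direction.

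Suppose $\mathcal B_W$ is not entailing. Let $B_2$ contain a separate copy of each path of $\mathcal G$ from $a$ to $c$, sharing only the endpoints. It maps homomorphically to $\mathcal B_W$, so it is not entailing.

Let $B_1$ be the unfolding of $\mathcal G$ from $a$. Its entities are the paths of $\mathcal G$ that start in $a$, where the empty path is identified with $a$ and all paths ending in $c$ are identified with $c$. Its facts extend a path by one fact of $\mathcal G$.

The map from $B_2$ to $B_1$, which sends an entity to the part of its path that leads to it, satisfies the second condition of Lemma C.1. The map from $B_1$ to $\mathcal G$, which sends a path to its endpoint, satisfies the first. Hence neither $B_1$ nor $\mathcal G$ is entailing. $\square$

Let $\Omega=\{\alpha\in\mathcal R^+\mid\ell(\alpha)\leq\ell(t)\}$, which is finite. By Lemma A.1, whether $\mathcal B_W$ is entailing only depends on $W\cap\Omega$. Let $W_1,\dots,W_m$ be the maximal subsets of $\Omega$ whose bundles are not entailing, and let $L_j=\Omega\setminus W_j$. Here $m\geq1$, as the empty bundle is not entailing. By Lemma C.2, an acyclic $\mathcal G$ is entailing iff $W_{\mathcal G}(a,c)$ meets every $L_j$.

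It remains to show the exchange property. Suppose $\alpha\beta,\alpha'\beta'\in L_j$ and $\alpha\beta',\alpha'\beta\notin L_j$. Let $\mathcal G$ be the union of $\mathcal B_{W_j}$ and the KG $\mathcal H$ from Lemma A.3, sharing only $a$ and $c$. Then $W_{\mathcal G}(a,c)=W_j\cup\{\alpha\beta',\alpha'\beta\}$ is disjoint from $L_j$, so there is a refutation $v$ in some coordinate $i$.

By Lemma A.3, w.l.o.g. $(v(a),v(c))\in\eta_i(\alpha\beta)$. We thus obtain a refutation on the bundle of $W_j\cup\{\alpha\beta\}$. This bundle is entailing by the maximality of $W_j$, which contradicts Lemma A.2.

### C.2. The Second Condition Implies the Third

Fix $t$. After discarding redundant sets, we may assume that $L_i\not\subseteq L_j$ for $i\neq j$. Each $L_j$ contains $t$, since $\{t(a,c)\}$ is entailing.

**Lemma C.3.** *Each $L_j$ is compatible.*

*Proof.* Let $B\subseteq s$ be a rule. We first show, for possibly empty words $\alpha,\beta$:

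$$\alpha s\beta\in L_j\quad\Rightarrow\quad\alpha\gamma\beta\in L_j\text{ for some }\gamma\in\mathit{paths}(B). \tag{4}$$

For each $i\neq j$, choose $\mu_i\in L_i\setminus L_j$. Let $\mathcal G$ connect $a$ to $c$ by a path with label $\mu_i$ for each $i\neq j$, and by the series composition of a path with label $\alpha$, a copy of $B$, and a path with label $\beta$. The fact $s$ across the copy of $B$ is entailed. Adding it gives an acyclic KG whose paths from $a$ to $c$ meet every $L_i$. Hence $\mathcal G$ is entailing, so $W_{\mathcal G}(a,c)$ meets $L_j$. This gives (4).

Now let $p\xrightarrow{s}q$, with $\mathit{lang}(p)=L_j[\alpha]$. If $q=\mathsf{fin}$, apply (4) with $\beta$ empty. Otherwise, (4) shows that $q$ is covered by the residuals $L_j[\alpha\gamma]$ with $\gamma\in\mathit{paths}(B)$. These form a finite chain by the exchange property, so one of them contains $q$. $\square$

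By the exchange property, we can apply the construction of Appendix B with $d=1$. Take the product of the three resulting coordinates over all $t$ and $j$. By Corollary B.4 and Lemma B.5, it is exact on all acyclic KGs. This proves Proposition 4.2.

### C.3. Proof of Corollary 4.3

If every $L_t$ has the exchange property, then (1) gives the second condition of Proposition 4.2, with $m=1$. An embedding that is exact on acyclic KGs captures precisely the entailed rules built from $\circ$ and $\cap$.

Conversely, suppose a convex coordinate-wise $(\eta,\eta')$ captures precisely these rules, and let $\alpha\beta,\alpha'\beta'\in L_t$, with all four words non-empty. We have $\eta(\alpha\beta)\neq\emptyset$. Otherwise $\alpha\beta\subseteq r$ would be captured for the first letter $r$ of $\alpha$, whereas $\ell(\alpha\beta)>\ell(r)$. From $\eta(\alpha\beta)\subseteq\eta'(t)$ we thus obtain $\eta_i(\alpha\beta)\subseteq\eta'_i(t)$ in every coordinate, and likewise for $\alpha'\beta'$.

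By Lemma A.3, the following rule is captured, and is therefore entailed:

$$\big((\alpha\cap\alpha')\circ t\big)\cap(\alpha\circ\beta')\cap(\alpha'\circ\beta)\cap\big(t\circ(\beta\cap\beta')\big)\subseteq t.$$

None of $\alpha t,\alpha't,t\beta,t\beta'$ belongs to $L_t$. By (1), $\alpha\beta'\in L_t$ or $\alpha'\beta\in L_t$. $\square$

# D. Proof of Proposition 5.3

The third condition trivially implies the first.

### D.1. The First Condition Implies the Second

Let $(\eta,\eta')$ be convex, coordinate-wise and exact on all KGs. Fix $t$ and write $L=L_t$.

**Lemma D.1.** *If the regions $\eta'_i(t)$ are closed, then $L$ is finite.*

*Proof.* Let $\mathcal G$ contain $r(b,b)$, $r(b,a)$, $r(a,b')$ and $r(b',b')$ for every $r\in\mathcal R$. No cycle passes through $a$, so $t(a,a)$ has a refutation $v$ in some coordinate $i$. After a translation, $v(a)=0$ and $(0,0)\notin\eta'_i(t)$.

If 0 were between $v(b)$ and $v(b')$, the two loops would give $(0,0)\in\eta_i(t)\subseteq\eta_i'(t)$. So $v(b)$ and $v(b')$ are non-zero and have the same sign. Assume $|v(b)|\leq|v(b')|$; the other case follows by reversing all directions. After rescaling, $v(b')=1$ and $v(b)=1-\lambda$ with $0\leq\lambda<1$.

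Every $\eta_i(r)$ contains $(1-\lambda,0)$, $(0,1)$ and $(1,1)$. For $j\geq0$, let $x_j=(1-\lambda)\lambda^j$ and $y_j=1-\lambda^j$, where $\lambda^0=1$. Then every $\eta_i(r)$ also contains

$$(y_{j+1},y_j)=\lambda^j(1-\lambda,0)+(1-\lambda^j)(1,1),\qquad(x_j,y_j)=\lambda^j(1-\lambda,0)+(1-\lambda^j)(0,1).$$

The sequence $x_k,y_k,y_{k-1},\dots,y_0$ shows that $(x_k,0)\in\eta_i(\alpha)$ for every word $\alpha$ of length $k+1$. If $L$ were infinite, Lemma A.2 would give $(x_k,0)\in\eta'_i(t)$ for infinitely many $k$. As $x_k\to0$, closedness would give $(0,0)\in\eta'_i(t)$, a contradiction. $\square$

This is the only place where closedness is used. We now know that $\mathcal P$ is graded, so $L$ has the exchange property by Corollary 4.3.

**Lemma D.2.** *For all $\alpha,\mu\in\mathcal R^+$, we have $L[\alpha\mu]\subseteq L[\alpha]$.*

*Proof.* Otherwise, $L[\alpha]\subsetneq L[\alpha\mu]$ by the exchange property. Inclusions between residuals are preserved when we append the same word on both sides. Hence $\emptyset\neq L[\alpha\mu]\subseteq L[\alpha\mu^2]\subseteq\dots$, which contradicts the finiteness of $L$. $\square$

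**Lemma D.3.** *$L$ has the substitution property.*

*Proof.* By reversing all directions if necessary, it suffices to consider $\gamma\in\mathit{Suf}(L)\setminus L$. Choose $\alpha'\in\mathcal R^+$ with $\alpha'\gamma\in L$, and let $\alpha\beta\in L$ with $\alpha,\beta\in\mathcal R^+$. Let $\mathcal G_0$ consist of:

$$a\overset{\gamma}{\rightsquigarrow}c,\quad a\overset{\alpha}{\rightsquigarrow}b',\quad a\overset{\alpha'}{\rightsquigarrow}b',\quad b\overset{\beta}{\rightsquigarrow}c,\quad b\overset{\gamma}{\rightsquigarrow}c.$$

In the refutations below, we identify entities with their values in the refuting coordinate $i$. By Lemma A.2, $(a,c)$ then lies in none of $\eta_i(t)$, $\eta_i(\alpha\beta)$ and $\eta_i(\alpha'\gamma)$.

First suppose $\alpha\gamma\notin L$. Add the cycle $a\overset{\alpha}{\rightsquigarrow}a$ and the facts $t(b,c)$ and $t(b',c)$ to $\mathcal G_0$. A walk from $a$ to $c$ either has label $\alpha^k\gamma$ with $k\geq0$, or has length at least two and contains $t$. None of these labels is in $L$, where we use Lemma D.2 for $k\geq2$. Hence $t(a,c)$ has a refutation. Each of the following cases gives a contradiction.

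- If $a$ is between $b$ and $b'$, then $(a,c)\in\eta_i(t)$.
- If $b$ is between $a$ and $b'$, then $(a,b)\in\eta_i(\alpha)$, so $(a,c)\in\eta_i(\alpha\beta)$.
- If $b'$ is between $a$ and $b$, then $(b',c)\in\eta_i(\gamma)$, so $(a,c)\in\eta_i(\alpha'\gamma)$.

Now suppose $\gamma\beta\notin L$. Add instead the cycle $c\overset{\beta}{\rightsquigarrow}c$ and the facts $t(a,a)$, $t(a,b')$, $t(b',c)$ and $t(c,c)$ to $\mathcal G_0$. A walk from $a$ to $c$ either has label $\gamma\beta^k$ with $k\geq0$, or has length at least two and contains $t$. Using Lemma D.2 again, none of these labels is in $L$, so there is a refutation.

Since $(a,c)\notin\eta_i(t)$, we know that $a$ is not between $b'$ and $c$, and that $c$ is not between $a$ and $b'$. Thus $b'$ is between $a$ and $c$. Wherever $b$ lies, one of the following cases applies, and each gives a contradiction.

- If $b'$ is between $a$ and $b$, then $(b',c)\in\eta_i(\gamma)$, so $(a,c)\in\eta_i(\alpha'\gamma)$.
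- If $b'$ is between $b$ and $c$, then $(b',c)\in\eta_i(\beta)$, so $(a,c)\in\eta_i(\alpha\beta)$. $\square$

### D.2. The Second Condition Implies the Third

As every $L_t$ is finite, $\mathcal P$ is graded. For each $t$, take the three coordinates from Appendix B, with $L=L_t$ and $d=1$. By Lemma B.5 and (1), it suffices to show that one of the cases of Lemma B.3 applies whenever $W(a,c)\cap L=\emptyset$.

We use two consequences of the substitution property. First, every $\gamma\in(\mathit{Pre}\cup\mathit{Suf})\setminus L$ belongs to $\mathit{Pre}\cap\mathit{Suf}$, and therefore satisfies $\gamma\gamma\in L$. Second, $\mathit{Mid}\subseteq\mathit{Suf}$. Indeed, if $\alpha\mu\beta\in L$ with all three words non-empty, then either $\alpha\mu\in L$, or $\alpha\mu\in\mathit{Pre}\setminus L$ and hence $\alpha\alpha\mu\in L$.

If $a=c$, any $\gamma\in W(a,a)\cap\mathit{Pre}$ would lie outside $L$ and give $\gamma\gamma\in W(a,a)\cap L$. The third case of Lemma B.3 thus applies.

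If $a\neq c$ and $W(a,c)$ is disjoint from $\mathit{Pre}\cup\mathit{Suf}$, the second case applies.

Finally, suppose $a\neq c$ and $\gamma\in W(a,c)\cap(\mathit{Pre}\cup\mathit{Suf})$. Then $\gamma\notin L$, and we verify the conditions of the first case.

- Any $\alpha\in W(a,a)\cap\mathit{Pre}$ would give $\alpha\gamma\in W(a,c)\cap L$.
- Any $\beta\in W(c,c)\cap\mathit{Suf}$ would give $\gamma\beta\in W(a,c)\cap L$.
- Any $\mu\in W(c,a)\cap\mathit{Mid}$ satisfies $\mu\beta\in\mathit{Suf}$ for some $\beta\in\mathcal R^+$. Then $\gamma\mu\beta\in L$, so $\gamma\mu\in W(a,a)\cap\mathit{Pre}$, which we have just excluded. $\square$

# E. Proof of Proposition 6.1

**Lower Bound** Suppose $\alpha_i\beta_j\in L_t$ iff $i=j$, for $i,j\in\{1,\dots,k\}$. We construct a KG with an entity $b_I$ for each $I\subseteq\{1,\dots,k\}$, and with paths $a\overset{\alpha_i}{\rightsquigarrow}b_I$ for $i\in I$ and $b_I\overset{\beta_j}{\rightsquigarrow}c$ for $j\notin I$. This KG is acyclic, and its paths from $a$ to $c$ have labels $\alpha_i\beta_j$ with $i\neq j$. Hence $t(a,c)$ has a refutation $v$ in some block, say of size $d$.

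For each $i$, the convex hulls of $\{v(b_I)\mid i\in I\}$ and $\{v(b_I)\mid i\notin I\}$ are disjoint. Indeed, a common point would relate $v(a)$ to $v(c)$ by $\alpha_i\beta_i$, contradicting Lemma A.2. There is thus an affine function $g_i$ on $\mathbb R^d$ that is positive at $v(b_I)$ if $i\in I$, and negative otherwise.

If $d<k$, the linear parts of $g_1,\dots,g_k$ are linearly dependent, so $g=\sum_i\lambda_ig_i$ is constant for some $(\lambda_1,\dots,\lambda_k)\neq0$. However, $g$ is positive at $v(b_I)$ for $I=\{i\mid\lambda_i>0\}$, and negative for the complement of this set. Hence $d\geq k$.

**Upper Bounds** Each $L_t$ is finite and compatible. For each $t$, partition its non-empty residuals into $d=\mathit{width}(\mathcal P)$ chains, and take the three blocks from Appendix B. By (1), Corollary B.4 and Lemma B.5, the product of these blocks is exact on all acyclic KGs.

For $d=\mathit{width}(\mathcal P)+1$, we can leave the first chain empty. Lemma B.3 then provides a refutation of every non-entailed fact on every KG, in $\eta^{2,0}$ if $a\neq c$ and in $\eta^{2,2}$ if $a=c$. Exactness follows from Lemma B.5. $\square$
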